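# A Sharp Limit of Black-Box Moreau Enhancement for Separable Non-quadratic Data Fidelity Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Yata, Kume and Yamada (2025) enhance a convex regularizer by subtracting a generalized Moreau envelope, whose strength is restricted by the smallest curvature of the loss. We determine how much more can be subtracted in denoising with a separable $C^2$ loss on a compact box in $\mathbb R^n$ and a Lipschitz convex regularizer.

We consider all rules that are order preserving, leave the regularizer unchanged to first order at its minimizers, and keep the cost convex. Suppose that the costs produced by such a rule, with any linear term added, can be minimized to every fixed accuracy per coordinate with $e^{o(n)}$ proximal queries. We prove that the rule then subtracts at most $o(n)$ more than one explicit rule, at every point and for every regularizer. The latter rule uses the Bregman distance of the loss, convexified in its second argument. It has an inner-loop free algorithm whose number of queries does not depend on $n$.

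As an example, we treat Poisson total variation denoising of a noiseless square wave whose lower level is $1/\kappa$ of the intensity bound. The regularization weight that can be cancelled increases from $O(\kappa^{-2})$ to $(1+o(1))\log\kappa/\kappa$, and no rule in the above class does asymptotically better.

## 1 Introduction

Denoising of a signal in $\mathbb R^n$ under non-Gaussian noise is commonly based on the following convex model.

**Problem 1.** For $w,\beta,\gamma>0$, let

- (a) $\Pi:=\prod_{i=1}^n[l_i,h_i]$ with $0<h_i-l_i\le w$, and $f(x):=\sum_i f_i(x_i)$ with $f_i\in C^2([l_i,h_i])$ and $0\le f_i''\le\beta$;
- (b) $\mathfrak L$ be a linear operator from $\mathbb R^n$ to a Euclidean space $\mathcal Z$, with $\|\mathfrak L\|_{\rm op}\le1$;
- (c) the *seed* $\Psi$ belong to the class $\mathcal C$ of coercive, convex, $\gamma\sqrt n$-Lipschitz functions on $\mathcal Z$ that attain their minimum at a point of $\mathfrak L(\Pi)$.

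Then consider
$$\operatorname*{minimize}_{x\in\Pi}\ f(x)+\Psi(\mathfrak Lx).\tag{1.1}$$

The regularization weight is absorbed in $\Psi$. For example, $\mu\,\mathrm{TV}(x):=\mu\sum_i|x_{i+1}-x_i|$ corresponds to $[\mathfrak Lx]_i=(x_{i+1}-x_i)/2$, $\Psi=2\mu\|\cdot\|_1$ and $\gamma=2\mu$.

Convex regularizers shrink large features. The generalized Moreau enhancement (GME) [2, 3] counters this by subtracting from the cost the function
$$S^B_\Psi(x):=\min_{z\in\mathcal Z}\Big[\Psi(z)+\tfrac12\|B(\mathfrak Lx-z)\|^2\Big].\tag{1.2}$$
Yata, Kume and Yamada [1] extended this model, with an inner-loop free algorithm, to non-quadratic losses. In Problem 1, their overall convexity condition reads
$$\mathfrak L^*B^*B\mathfrak L\preceq\Lambda:=\operatorname{diag}\Big(\min_{[l_i,h_i]}f_i''\Big).\tag{1.3}$$
Only the smallest curvature enters (1.3). For the Poisson loss $f_i(t)=t-y_i\log t$, the usable curvature is $y_i/h_i^2$, although the curvature at intensity $t$ is $y_i/t^2$. This leads to two questions.

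- **(Q1)** Which coupling in place of the quadratic one subtracts the most, while retaining the convex–concave structure behind inner-loop free algorithms?
- **(Q2)** Can a construction of another form subtract more, if any algorithm with proximal access to the seed is allowed?

**Remark 1 (Related works on the questions).**

(a) Smoothing terms more general than (1.2) appear in [4, 5], together with sufficient conditions for convexity. The algorithm of [5] covers general losses by using inner loops. We know of no earlier result that identifies the largest attainable enhancement.

(b) An obvious candidate for (Q1) is the right Bregman–Moreau envelope [6, 7]. Subtracting it from $f$ is known to leave a convex function [7, Proposition 2.4(ii)]. However, a Bregman distance need not be convex in its second argument [8], so the problem defining this envelope can be nonconvex. Taking a hull in one variable, as we do below, resembles Krauss's construction of saddle functions from monotone operators [9].

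(c) Our answer to (Q2) hides a random point with independent coordinates from the algorithm. We borrow this mechanism from query lower bounds for submodular maximization, in particular Vondrák's symmetry gap [10]. Here it constrains the design of convex models, pointwise and for every seed.

We propose the following model.

**Problem 2 (Convexified Bregman enhanced model).** In Problem 1, let $D_{f_i}(s,t):=f_i(s)-f_i(t)-f_i'(t)(s-t)$. Let $\widehat D_{f_i}(s,\cdot)$ be the largest convex minorant of $D_{f_i}(s,\cdot)$ on $[l_i,h_i]$, and set $\widehat D_f(x,v):=\sum_i\widehat D_{f_i}(x_i,v_i)$. Consider
$$\operatorname*{minimize}_{x\in\Pi}\ \widehat J_\Psi(x):=f(x)+\Psi(\mathfrak Lx)-\widehat S_\Psi(x),\qquad \widehat S_\Psi(x):=\min_{v\in\Pi}\big[\Psi(\mathfrak Lv)+\widehat D_f(x,v)\big].\tag{1.4}$$

For (Q1), Theorem 1 shows that $\widehat D_f$ is the largest admissible coupling, and that $\widehat S_\Psi\ge S_\Psi^B$ for every $B$ satisfying (1.3). Theorem 2 gives an inner-loop free algorithm for (1.4).

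For (Q2), Theorem 3 is the main result. It applies to every rule $\Psi\mapsto S_\Psi$ in Definition 1. With $w,\beta,\gamma$ fixed, suppose that $S_\Psi(x)\ge\widehat S_\Psi(x)+\delta n$ for a fixed $\delta>0$, a single seed and a single point. Then minimizing the rule's convex costs, for all seeds and linear terms, to a suitable constant accuracy per coordinate requires $e^{\Omega(n)}$ queries.

Section 2 defines rules and solvers. Sections 3 and 4 treat (Q1) and (Q2). Section 5 evaluates the limit for the Poisson loss and comments on declipping. Longer proofs are in the appendices.

## 2 Preliminaries

### 2.1 Notation

Norms without subscripts are Euclidean, and $\mathbf 1$ is the all-ones vector. We write $\Gamma_0(\mathcal Z)$ for the proper lower semicontinuous convex functions, $\Psi^*$ for the conjugate and $\operatorname{Prox}$ for the proximity operator. The projection onto a set $C$ is $P_C$, and its indicator function is $\iota_C$. We set $D_f(x,u):=\sum_iD_{f_i}(x_i,u_i)$ and
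$$M:=(\gamma+\beta w)w.$$

### 2.2 Convexified Bregman distance

For $v\in\Pi$, let $\mathcal U(v)$ be the set of $\Pi$-valued random vectors with mean $v$ whose coordinates are independent and take at most two values each. Fact A.1 gives
$$\widehat D_f(x,v)=\min_{U\in\mathcal U(v)}\mathbb E\,D_f(x,U).\tag{2.1}$$
Consequently,
$$K(x,v):=f(x)-\widehat D_f(x,v)=\max_{U\in\mathcal U(v)}\mathbb E\big[f(U)+\langle\nabla f(U),x-U\rangle\big].\tag{2.2}$$
Thus $K$ is convex in $x$ and concave in $v$. If $U$ attains (2.1), then $\mathbb E\nabla f(U)$ is a subgradient of $K(\cdot,v)$ at $x$.

The function $D_{f_i}$ is $\beta w$-Lipschitz in each argument, and so is $\widehat D_{f_i}$. For the first argument, this follows from (2.1). For the second, the lines through the left and right endpoints of the graph of $D_{f_i}(s,\cdot)$, with slopes $-\beta w$ and $\beta w$ respectively, are minorants. They therefore bound the extreme slopes of $\widehat D_{f_i}(s,\cdot)$. In particular, both minima in (1.4) are attained.

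### 2.3 Enhancement rules and solvers

**Definition 1 (Rule).** Fix $(f,\Pi,\mathfrak L)$. A *rule* assigns to each $\Psi\in\mathcal C$ a function $S_\Psi:\Pi\to\mathbb R$ with the following properties.

- **(E1)** If $\Psi_1\le\Psi_2+\alpha$ with $\alpha\in\mathbb R$, then $S_{\Psi_1}\le S_{\Psi_2}+\alpha$.
- **(E2)** $S_\Psi\ge\min\Psi$. If $u,x\in\Pi$ and $\Psi(\mathfrak Lu)=\min\Psi$, then $S_\Psi(u+t(x-u))=\min\Psi+o(t)$ as $t\downarrow0$.
- **(E3)** $J_\Psi:=f+\Psi\circ\mathfrak L-S_\Psi$ is convex on $\Pi$.

Property (E1) holds for anything built from values of $\Psi$ by infima, suprema, averages and addition of seed-independent terms. Property (E2) preserves the kink of the seed, which is what promotes sparsity. With $x=u$, it gives $S_\Psi(u)=\min\Psi$. A rule may depend arbitrarily on $f$, and hence on the observation.

**Proposition 1 (Limit imposed by convexity alone).** *The map $\Psi\mapsto S_\Psi^B$ is a rule under (1.3), and so is the Bregman rule*
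$$S^{\rm Br}_\Psi(x):=\min_{u\in\Pi}\big[\Psi(\mathfrak Lu)+D_f(x,u)\big].$$
*Every rule satisfies $S_\Psi\le S_\Psi^{\rm Br}$.*

*Proof.* See Appendix B. ∎

**Definition 2 (Solver).** A *query* is a strongly convex function $\phi\in\Gamma_0(\mathcal Z)$. Its answer is $(z,\Psi(z))$, where $z$ is the minimizer of $\Psi+\phi$.

A *$(Q,\epsilon)$-solver* for a rule is a possibly randomized algorithm with the following guarantee. For every $\Psi\in\mathcal C$ and every given $p\in\mathbb R^n$, it makes at most $Q$ adaptive queries and returns $X\in\Pi$ with
$$\mathbb E\big[J_\Psi(X)-\langle p,X\rangle\big]\le\inf_{x\in\Pi}\big[J_\Psi(x)-\langle p,x\rangle\big]+\epsilon n.$$
The algorithm knows $f,\Pi,\mathfrak L$ and the rule. It has no other access to $\Psi$, and its remaining computation is unrestricted.

A value of $\Psi$, $\operatorname{Prox}_{\tau\Psi}$ or $\operatorname{Prox}_{\tau\Psi^*}$ costs one query. So does an entire inner loop that minimizes $\Psi+\phi$. The algorithm of [1] accesses the seed in this way. It also accepts any $p$, because a linear term does not affect (1.3).

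## 3 Largest coupling and its proximal splitting algorithm

### 3.1 Overall convexity and maximality

We call $c:\Pi\times\Pi\to[0,\infty)$ an *admissible coupling* if, for all $x,u\in\Pi$:

- $f-c(\cdot,u)$ and $c(x,\cdot)$ are convex;
- $c(u+t(x-u),u)=o(t)$ as $t\downarrow0$.

Separability of $c$ is not required.

**Theorem 1 (Largest admissible coupling).** *In Problem 2, the following hold.*

*(a) $\widehat D_f$ is admissible, and every admissible coupling satisfies $c\le\widehat D_f$.*

*(b) $\Psi\mapsto\widehat S_\Psi$ is a rule. In particular, $\widehat J_\Psi$ is convex.*

*(c) $S_\Psi^B\le\widehat S_\Psi\le S_\Psi^{\rm Br}\le\Psi\circ\mathfrak L$ on $\Pi$ for every $B$ satisfying (1.3).*

*Proof.* See Appendix B. ∎

### 3.2 Inner-loop free algorithm

Let $k_1(x,v):=\mathbb E\nabla f(U)$, where $U$ attains (2.1). Let $k_2(x,v)\in[-\beta w,\beta w]^n$ be a subgradient of $\widehat D_f(x,\cdot)$ at $v$. Both maps act coordinatewise and do not involve the seed. For $\zeta=(x,v,q,r)$ with $q,r\in\mathcal Z$, set
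$$F(\zeta):=\big(k_1(x,v)+\mathfrak L^*q,\ k_2(x,v)+\mathfrak L^*r,\ -\mathfrak Lx,\ -\mathfrak Lv\big),$$
$$R_\tau(\zeta):=\big(P_\Pi(x+\tau p),\ P_\Pi v,\ \operatorname{Prox}_{\tau\Psi^*}q,\ \operatorname{Prox}_{\tau\Psi^*}r\big).$$
We apply the extragradient method [11], whose analysis we take from [12].

**Algorithm 1.** Choose $x_0,v_0\in\Pi$ and set $\zeta_0:=(x_0,v_0,0,0)$. For $k=0,1,\dots$, compute
$$\tilde\zeta_k:=R_\tau\big(\zeta_k-\tau F(\zeta_k)\big),\qquad\zeta_{k+1}:=R_\tau\big(\zeta_k-\tau F(\tilde\zeta_k)\big).$$
Let $x_k$ be the first component of $\zeta_k$, and $\bar x_k$ that of $\frac1k\sum_{j<k}\tilde\zeta_j$.

Each iteration makes four queries.

**Theorem 2 (Convergence).** *Let $\widehat J^{\,p}:=\widehat J_\Psi-\langle p,\cdot\rangle$.*

*(a) For $0<\tau\le1/2$,*
$$\frac1n\Big(\widehat J^{\,p}(\bar x_k)-\min_\Pi\widehat J^{\,p}\Big)\le\frac{w^2+\gamma^2}{\tau k}+5\tau\beta^2w^2.\tag{3.1}$$
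*Hence $\widehat S$ has a $(Q,\epsilon)$-solver with $Q=O(\epsilon^{-2})$ as $\epsilon\downarrow0$, where the constant depends only on $w,\beta,\gamma$.*

*(b) Suppose that $K$ has a $\beta_K$-Lipschitz gradient. Use $(k_1,k_2)=(\nabla_xK,-\nabla_vK)$ and $0<\tau\le1/(2+2\beta_K)$. Then (3.1) holds without its last term, and $x_k$ converges to a minimizer of $\widehat J^{\,p}$.*

*Proof.* See Appendix C. ∎

## 4 Query lower bound for stronger enhancement

Proposition 1 leaves room for rules between $\widehat S$ and $S^{\rm Br}$. The next theorem shows that gaining a fixed amount per coordinate over $\widehat S$ costs exponentially many queries.

**Theorem 3 (Limit of black-box enhancement).** *In Problem 1, suppose that a rule has a $(Q,N^{-2})$-solver, where $N$ is a positive integer. Then, for every $\Psi\in\mathcal C$ and every $x\in\Pi$,*
$$S_\Psi(x)\le\widehat S_\Psi(x)+n\mathcal E,\qquad\mathcal E:=\gamma w\sqrt{\frac{\log\big((Q+1)N\big)}{2n}}+\frac{3(M+1)}N.\tag{4.1}$$

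*Proof.* See Appendix D. ∎

Fix $w,\beta,\gamma$. Call a sequence of rules indexed by $n$ *tractable* if, for each $\epsilon>0$, it has $(Q,\epsilon)$-solvers with $Q=e^{o(n)}$. Letting $n\to\infty$ and then $N\to\infty$ in (4.1) shows that every tractable sequence satisfies
$$S_\Psi(x)\le\widehat S_\Psi(x)+o(n)\quad\text{uniformly in }\Psi\text{ and }x.$$
By Theorems 1 and 2, $\widehat S$ is itself tractable, so this bound is attained.

**Corollary 1 (Dichotomy for the Bregman rule).** *Let $\mathfrak L=\mathrm{Id}$, $\gamma\ge\beta w$, and $f_i=\varphi$ on $[l,h]$ for every $i$.*

*(a) If $D_\varphi(s,\cdot)$ is convex for every $s\in[l,h]$, then $S^{\rm Br}=\widehat S$, and Theorem 2 applies.*

*(b) Otherwise, there are $\epsilon,c>0$ such that, for all large $n$, every $(Q,\epsilon)$-solver for $S^{\rm Br}$ has $Q\ge e^{cn}$.*

*For $\varphi(t)=t-y\log t$ with $y,l>0$, case (a) occurs exactly when $h\le2l$.*

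*Proof.* Part (a) is immediate. For (b), choose $s,t$ with $\delta:=D_\varphi(s,t)-\widehat D_\varphi(s,t)>0$, and take $\Psi:=\gamma\|\cdot-t\mathbf 1\|_1$. Since $D_\varphi(s,\cdot)$ is $\gamma$-Lipschitz,
$$S_\Psi^{\rm Br}(s\mathbf 1)=nD_\varphi(s,t)\ge\widehat S_\Psi(s\mathbf 1)+n\delta.$$
Set $N:=\lceil6(M+1)/\delta\rceil$ and $\epsilon:=N^{-2}$. Then (4.1) gives $(Q+1)N\ge\exp\big(n\delta^2/(2\gamma^2w^2)\big)$. The last assertion follows from $\partial_t^2D_\varphi(s,t)=y(2s-t)/t^3$. ∎

The box $[5,40]^n$ of the Poisson experiment in [1] lies on the exponential side of this dichotomy.

## 5 Applications to Poisson denoising and declipping

In Sections 5.1–5.3, we take $\Pi=[l,h]^n$ with $l>0$, $f_i(t)=t-y_i\log t$ with $y_i\ge0$, and $\Psi\circ\mathfrak L=\mu\,\mathrm{TV}$ as in Section 1. Then
$$D_{f_i}=y_id,\qquad d(s,t):=\frac st-\log\frac st-1,\qquad\Lambda=h^{-2}\operatorname{diag}(y).$$

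### 5.1 Explicit coupling for the Poisson loss

Define
$$\chi(t):=\frac{ht^2}{(h-t)^2}\Big(\frac ht-1-\log\frac ht\Big)\quad(0<t<h),\qquad\chi(h):=\frac h2.$$

**Lemma 1.** *The function $\chi$ is an increasing bijection from $(0,h]$ onto $(0,h/2]$. Set $T(s):=\chi^{-1}(\min\{s,h/2\})$. Then $s\le T(s)\le2s$ on $[l,h]$, and $\widehat D_{f_i}=y_i\hat d$ with*
$$\hat d(s,t)=d(s,u)+\frac{u-s}{u^2}(t-u),\qquad u:=\min\{t,T(s)\}.$$
*The partial derivatives*
$$\partial_s\hat d=\frac1u-\frac{t-u}{uh}-\frac1s,\qquad\partial_t\hat d=\frac{u-s}{u^2}$$
*are Lipschitz on $[l,h]^2$. Hence Theorem 2(b) applies.*

*Proof.* See Appendix E. ∎

The only non-elementary operation in these formulas is the fixed scalar function $T$.

### 5.2 Sharp dependence on the dynamic range

Let $a>0$, $\kappa\ge4$, $l\le a/2$ and $h=\kappa a$, and let $n$ be a multiple of $2m$. Let $y$ be the noiseless square wave formed by blocks of length $2m$. The blocks are alternately $(a,\dots,a,2a,\dots,2a)$, with $m$ entries of each value, and its mirror image. Set
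$$\lambda:=\frac\mu m,\qquad\sigma:=\frac{a\,(T(a)-a)}{T(a)^2}\le\frac14,\qquad\rho(S):=\frac{S_\Psi(y)}{\mu\,\mathrm{TV}(y)}.$$
Thus $\lambda$ is the shrinkage force per pixel, and $\rho(S)$ is the fraction of the penalty on the true signal that the rule removes.

**Theorem 4 (Square wave).** *The following hold, where $B$ is any matrix satisfying (1.3).*

*(a) We have*
$$\frac{\log\kappa-1+1/\kappa}{\kappa-1}\le\sigma\le\frac{\log\kappa-1+1/\kappa}{\kappa-2}.$$

*(b) We have*
$$\rho(S^B)\le\frac1{3\kappa^2\lambda},\qquad(1-3\sigma)\min\Big\{1,\frac\sigma\lambda\Big\}\le\rho(\widehat S)\le\min\Big\{1,\frac\sigma\lambda\Big\},\qquad\rho(S^{\rm Br})\ge1-3\lambda.$$

*(c) Every rule as in Theorem 3 satisfies $\rho(S)\le\min\{1,\sigma/\lambda\}+2\mathcal E/(\lambda a)$.*

*(d) Let $\lambda\le\sigma$. Put $\xi_i:=-\lambda$ if $y_i=a$, and $\xi_i:=\lambda$ if $y_i=2a$. The unique minimizers of (1.1) and (1.4) are respectively*
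$$x_i^{\rm TV}=y_i\Big(1-\frac{\xi_i}{1+\xi_i}\Big),\qquad\hat x_i=y_i\Big(1-\frac{\xi_i^2}{(1+\xi_i)^2}\Big).$$

*(e) Let $\lambda\le\sigma$. Every minimizer $x^B$ of the GME model satisfies*
$$D_f(x^B,x^{\rm TV})\le\frac{12}{\kappa^3\lambda^2}\,D_f(y,x^{\rm TV}).$$

*Proof.* See Appendix F. ∎

**Remark 2 (Two regimes).** Let $n\to\infty$ first, and then $\kappa\to\infty$.

- For $\kappa^{-2}\ll\lambda\le\sigma\sim\log\kappa/\kappa$, every GME matrix satisfying (1.3) removes a vanishing fraction of the penalty, whereas (1.4) removes almost all of it.
- For $\sigma\ll\lambda\ll1$, convexity still permits removing almost all of it, but every tractable sequence of rules removes a vanishing fraction.

The estimates differ as well. For $\kappa^{-3/2}\ll\lambda\le\sigma$, the model (1.4) reduces the relative bias from about $\lambda$ to about $\lambda^2$. In the same range, the Bregman distance from the GME estimate to the TV estimate is negligible compared with that from the true signal.

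### 5.3 A bound for arbitrary observations

The obstruction is not specific to the square wave or to noiseless data.

**Proposition 2.** *Let $y\ge0$ be arbitrary and let $x^{\rm TV}$ minimize (1.1). Suppose that $b:=\max_ix_i^{\rm TV}\le h/4$. For a rule as in Theorem 3, every minimizer $x$ of $J_\Psi$ satisfies*
$$D_f(x,x^{\rm TV})\le\frac{4b}h\sum_iy_i\log\frac h{x_i^{\rm TV}}+2n\mathcal E.$$

*Proof.* See Appendix G. ∎

For a loose intensity bound $h$ and sufficiently large $n$, every tractable sequence of rules therefore returns nearly the unenhanced estimate.

### 5.4 Clipped samples

For a positively clipped sample with Gaussian noise, $f_i''$ is positive and decreases to $0$ [1, Lemma 2 and its proof]. Hence $\Lambda_{ii}\to0$ as $h_i\to\infty$.

In contrast, $\widehat D_{f_i}(s,t)=D_{f_i}(s,t)$ for all $t\le s$, whatever the finite bound $h_i$ is. Indeed, $\partial_tD_{f_i}(s,t)=-f_i''(t)(s-t)$ is nondecreasing for $t\le s$ and vanishes at $t=s$. Extending this branch by zero gives a convex minorant. A clipped sample thus retains its full Bregman coupling against downward shrinkage.

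## 6 Conclusion

For separable losses on a compact box, the quadratic coupling of [1] can be enlarged to the convexified Bregman distance, while keeping overall convexity and an inner-loop free algorithm. No tractable sequence of rules subtracts more, up to $o(n)$.

The lower bound concerns denoising, the rules of Definition 1, and solvers that handle all seeds and linear terms through queries. It does not exclude methods tailored to one known seed, such as lifting for total variation [13], or changes of variables as in [14]. We have not analyzed statistical risk under noise or run numerical experiments.

## Appendix A: Additional facts

**Fact A.1** ([15, Corollary 17.1.5] and compactness). Let $\varphi$ be continuous on $[l,h]$. Its largest convex minorant at $t$ equals the minimum of $\alpha\varphi(t_1)+(1-\alpha)\varphi(t_2)$ over $\alpha\in[0,1]$ and $t_1,t_2\in[l,h]$ with $\alpha t_1+(1-\alpha)t_2=t$.

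**Fact A.2** (Hoeffding [16]). Let $U$ have independent coordinates, each in an interval of length at most $w$. For $c\ne0$ and $\eta\ge0$,
$$\mathbb P\big(\langle c,U-\mathbb EU\rangle>\eta\big)\le\exp\Big(-\frac{2\eta^2}{w^2\|c\|^2}\Big).$$

## Appendix B: Proofs of Proposition 1 and Theorem 1

We use the following property of a convex function $j$ on $[0,1]$:
$$j(t)=j(0)+\alpha t+o(t)\quad\Longrightarrow\quad j(1)\ge j(0)+\alpha.\tag{B.1}$$

**(Proof of Proposition 1)** Both $S^B_\Psi$ and $S_\Psi^{\rm Br}$ are minima of a value of $\Psi$ plus a nonnegative seed-independent term. This gives (E1) and the inequality in (E2). Choosing the point $\mathfrak Lu$, respectively $u$, in the minimum gives the rest of (E2).

The function $f-S_\Psi^{\rm Br}$ is a supremum of affine functions. Under (1.3), $f-S_\Psi^B$ is a supremum of convex functions. This gives (E3).

Now take any rule and $x,u\in\Pi$. The function $\Phi:=\gamma\sqrt n\,\|\cdot-\mathfrak Lu\|$ belongs to $\mathcal C$. By (E3) and (E2), $j(t):=J_\Phi(u+t(x-u))$ is convex, $j(0)=f(u)$, and
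$$j(t)=f(u)+t\big(\langle\nabla f(u),x-u\rangle+\Phi(\mathfrak Lx)\big)+o(t).$$
Hence (B.1) gives $S_\Phi(x)\le D_f(x,u)$. Since $\Psi\le\Phi+\Psi(\mathfrak Lu)$, (E1) yields
$$S_\Psi(x)\le\Psi(\mathfrak Lu)+D_f(x,u).\tag{B.2}$$

**(Proof of Theorem 1(a))** Admissibility follows from (2.2) and $0\le\widehat D_f\le D_f$. Let $c$ be admissible. Applying (B.1) to $f-c(\cdot,u)$ on the segment from $u$ to $x$ gives $c(x,u)\le D_f(x,u)$. If $U$ attains (2.1), Jensen's inequality gives
$$c(x,v)\le\mathbb E\,c(x,U)\le\mathbb E\,D_f(x,U)=\widehat D_f(x,v).$$

**(Proof of (b))** Properties (E1) and (E2) follow as for $S^{\rm Br}$. Property (E3) follows from $f-\widehat S_\Psi=\max_v[K(\cdot,v)-\Psi(\mathfrak Lv)]$.

**(Proof of (c))** Under (1.3), $\frac12\|B\mathfrak L(x-v)\|^2$ is admissible. Restricting (1.2) to $z\in\mathfrak L(\Pi)$ and using (a) gives the first inequality. The others follow from $\widehat D_f\le D_f$ and $D_f(x,x)=0$. ∎

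## Appendix C: Proof of Theorem 2

We have $R_\tau=\operatorname{Prox}_{\tau g}$ for
$$g(\zeta):=\iota_\Pi(x)-\langle p,x\rangle+\iota_\Pi(v)+\Psi^*(q)+\Psi^*(r).$$
Since $\Psi$ is Lipschitz, $\operatorname{dom}g$ lies in the compact convex set $\Omega:=\Pi^2\times\{z\in\mathcal Z:\|z\|\le\gamma\sqrt n\}^2$. On $\operatorname{dom}g$, define
$$H(x,r;v,q):=K(x,v)-\langle p,x\rangle+\langle q,\mathfrak Lx\rangle-\Psi^*(q)-\langle r,\mathfrak Lv\rangle+\Psi^*(r),$$
$$\Gamma(\zeta',\zeta):=H(x',r';v,q)-H(x,r;v',q').$$
The function $H$ is convex in $(x,r)$ and concave in $(v,q)$. Thus $\Gamma$ is convex in $\zeta'$, and
$$\Gamma(\zeta',\zeta)\le\langle F(\zeta'),\zeta'-\zeta\rangle+g(\zeta')-g(\zeta).\tag{C.1}$$
The Fenchel–Young inequality gives $\sup_{v,q}H(x',r';v,q)\ge\widehat J^{\,p}(x')$ and $\inf_{x,r}H(x,r;v',q')\le\min\widehat J^{\,p}$. Therefore
$$\widehat J^{\,p}(x')-\min\widehat J^{\,p}\le\sup_\zeta\Gamma(\zeta',\zeta).\tag{C.2}$$

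We also have $\|F(\zeta)-F(\zeta')\|\le L\|\zeta-\zeta'\|+\delta$. Here $(L,\delta^2)=(1,5\beta^2w^2n)$ in (a), and $(L,\delta)=(1+\beta_K,0)$ in (b). In both cases $\tau L\le1/2$.

The optimality conditions of the two proximal steps give
$$2\tau\big[\langle F(\tilde\zeta_k),\zeta_{k+1}-\zeta\rangle+g(\zeta_{k+1})-g(\zeta)\big]\le\|\zeta_k-\zeta\|^2-\|\zeta_{k+1}-\zeta\|^2-\|\zeta_{k+1}-\zeta_k\|^2,$$
$$2\tau\big[\langle F(\zeta_k),\tilde\zeta_k-\zeta_{k+1}\rangle+g(\tilde\zeta_k)-g(\zeta_{k+1})\big]\le\|\zeta_k-\zeta_{k+1}\|^2-\|\tilde\zeta_k-\zeta_{k+1}\|^2-\|\tilde\zeta_k-\zeta_k\|^2.$$
Young's inequality gives
$$2\tau\langle F(\tilde\zeta_k)-F(\zeta_k),\tilde\zeta_k-\zeta_{k+1}\rangle\le\|\tilde\zeta_k-\zeta_{k+1}\|^2+\tfrac12\|\tilde\zeta_k-\zeta_k\|^2+2\tau^2\delta^2.$$
Adding these three inequalities and using (C.1), we obtain
$$2\tau\,\Gamma(\tilde\zeta_k,\zeta)\le\|\zeta_k-\zeta\|^2-\|\zeta_{k+1}-\zeta\|^2-\tfrac12\|\tilde\zeta_k-\zeta_k\|^2+2\tau^2\delta^2.\tag{C.3}$$

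**(Proof of (a))** Average (C.3), and use (C.2) and $\|\zeta_0-\zeta\|^2\le2n(w^2+\gamma^2)$. This gives (3.1). The choice $\tau=1/(2\sqrt k)$ gives the query bound.

**(Proof of (b))** The rate follows in the same way with $\delta=0$. The continuous map $R_\tau\circ(\mathrm{Id}-\tau F)$ has a fixed point in $\Omega$ by Brouwer's theorem. Every fixed point $\zeta^\diamond$ satisfies $-F(\zeta^\diamond)\in\partial g(\zeta^\diamond)$, so $\Gamma(\zeta^\diamond,\cdot)\le0$ by (C.1). Its first component is thus a minimizer by (C.2).

Since $\Gamma$ is antisymmetric, $\Gamma(\tilde\zeta_k,\zeta^\diamond)\ge0$. By (C.3), $\|\zeta_k-\zeta^\diamond\|$ is nonincreasing and $\tilde\zeta_k-\zeta_k\to0$. Every cluster point of $(\zeta_k)$ is therefore a fixed point. Taking it as $\zeta^\diamond$ proves convergence. ∎

## Appendix D: Proof of Theorem 3

Fix $\Psi\in\mathcal C$ and $x\in\Pi$. Choose

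- $v\in\Pi$ attaining $\widehat S_\Psi(x)$, and $U\in\mathcal U(v)$ attaining (2.1), independent of the solver's randomness;
- $x^\circ\in\Pi$ with $\Psi(\mathfrak Lx^\circ)=\min\Psi$;
- $g_0\in\partial\Psi(\mathfrak Lx)$.

Set $\ell_0:=\Psi(\mathfrak Lx)+\langle g_0,\cdot-\mathfrak Lx\rangle$ and $\eta:=\gamma w\sqrt{\frac n2\log((Q+1)N)}$.

**Step 1: A seed lowered at one point.** Let $\mathcal A$ be the set of affine minorants of $\Psi$. Their slopes have norm at most $\gamma\sqrt n$. For $u\in\Pi$, define
$$\Psi_u:=\sup\{\ell\in\mathcal A:\ \ell(\mathfrak Lu)\le\Psi(\mathfrak Lv)+\eta\}.$$
This family contains the constant $\min\Psi$. It also contains $\ell-\gamma wn$ for every $\ell\in\mathcal A$, because $\|u-v\|\le w\sqrt n$. Hence
$$\max\{\min\Psi,\ \Psi-\gamma wn\}\le\Psi_u\le\Psi,\qquad\Psi_u(\mathfrak Lu)\le\Psi(\mathfrak Lv)+\eta.\tag{D.1}$$
So $\Psi_u$ is convex, $\gamma\sqrt n$-Lipschitz and coercive, and it attains its minimum $\min\Psi$ at $\mathfrak Lx^\circ$. Thus $\Psi_u\in\mathcal C$.

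**Step 2: The solver rarely detects the change.** For a fixed $\ell\in\mathcal A$ with slope $g$, we have $\ell(\mathfrak LU)\le\Psi(\mathfrak Lv)+\langle\mathfrak L^*g,U-v\rangle$. Fact A.2 therefore gives
$$\mathbb P(\ell\not\le\Psi_U)\le\exp\Big(-\frac{2\eta^2}{w^2\gamma^2n}\Big)=\frac1{(Q+1)N}.\tag{D.2}$$

Fix $p$, and run the solver on $\Psi$ and on $\Psi_U$ with the same internal randomness. Denote the outputs by $X(p)$ and $X'(p)$. The output $X(p)$ is independent of $U$.

Condition on the internal randomness. The run on $\Psi$ then has fixed queries $\phi_k$ and answers $(z_k,\Psi(z_k))$, at most $Q$ in number. Since $\Psi$ is finite everywhere, the sum rule provides $g_k\in\partial\Psi(z_k)$ with $-g_k\in\partial\phi_k(z_k)$. Put $\ell_k:=\Psi(z_k)+\langle g_k,\cdot-z_k\rangle\in\mathcal A$. Then $z_k$ minimizes $\ell_k+\phi_k$.

If $\ell_k\le\Psi_U$, then $\Psi_U\le\Psi$ forces $\Psi_U(z_k)=\Psi(z_k)$, and $z_k$ minimizes $\Psi_U+\phi_k$. The two seeds then give the same answer to $\phi_k$. If this holds for every $k$, the two runs coincide by induction. A union bound in (D.2), including $\ell_0$, shows that
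$$\mathcal G_p:=\{X'(p)=X(p)\ \text{and}\ \ell_0\le\Psi_U\}\quad\text{satisfies}\quad\mathbb P(\mathcal G_p^c)\le1/N.\tag{D.3}$$

**Step 3: Comparison of optimal values.** Define
$$V(p):=\sup_{z\in\Pi}\big[\langle p,z\rangle-J_\Psi(z)\big],\qquad W(p):=\mathbb E\sup_{z\in\Pi}\big[\langle p,z\rangle-J_{\Psi_U}(z)\big].$$
Both are finite, since a real-valued convex function on a box is bounded and $U$ takes finitely many values. Set
$$p_0:=\nabla f(x^\circ),\qquad p_N:=\mathfrak L^*g_0+\mathbb E\nabla f(U),\qquad e:=\frac{p_N-p_0}N,\qquad p_j:=p_0+je.$$
These vectors are deterministic, and $\|p_N-p_0\|\le(\gamma+\beta w)\sqrt n$. Hence $|\langle e,z-z'\rangle|\le Mn/N$ for all $z,z'\in\Pi$.

Write $X_j:=X(p_j)$ and $X_j':=X'(p_j)$. The solver's guarantee gives, for every $p$,
$$V(p)\ge V(p_j)+\langle p-p_j,\mathbb EX_j\rangle-n/N^2.$$
Applying the guarantee conditionally on $U$ gives the same inequality for $W$ and $X'_j$. Therefore
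$$V(p_j)-V(p_{j-1})\le\langle e,\mathbb EX_j\rangle+\frac n{N^2},\qquad W(p_j)-W(p_{j-1})\ge\langle e,\mathbb EX'_{j-1}\rangle-\frac n{N^2}.$$
Subtract, sum over $j=1,\dots,N$, and use (D.3):
$$\begin{aligned}(V-W)(p_N)-(V-W)(p_0)&\le\sum_{j=1}^{N-1}\mathbb E\langle e,X_j-X_j'\rangle+\mathbb E\langle e,X_N-X_0'\rangle+\frac{2n}N\\&\le\frac{2(M+1)n}N.\end{aligned}$$

Inequality (B.2) with $u=x^\circ$ gives $J_\Psi(z)\ge f(x^\circ)+\langle p_0,z-x^\circ\rangle$. Property (E2) gives $J_{\Psi_U}(x^\circ)=f(x^\circ)$. Thus $V(p_0)\le\langle p_0,x^\circ\rangle-f(x^\circ)\le W(p_0)$, and
$$V(p_N)\le W(p_N)+2(M+1)n/N.\tag{D.4}$$

**Step 4: The lowered seed limits the enhancement.** Let $I$ equal $1$ on $\mathcal G_{p_N}^c$ and $0$ otherwise. For $z\in\Pi$, (B.2), (D.1) and the definition of $D_f$ give
$$\begin{aligned}S_{\Psi_U}(z)&\le\Psi(\mathfrak Lv)+\eta+D_f(z,U),\\ \Psi_U(\mathfrak Lz)&\ge\Psi(\mathfrak Lx)+\langle\mathfrak L^*g_0,z-x\rangle-\gamma wnI,\\ f(z)-D_f(z,U)&=f(x)-D_f(x,U)+\langle\nabla f(U),z-x\rangle.\end{aligned}$$
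With $Z:=\mathbb E\nabla f(U)-\nabla f(U)$, these combine into
$$\langle p_N,z-x\rangle-J_{\Psi_U}(z)\le\Psi(\mathfrak Lv)+D_f(x,U)-f(x)-\Psi(\mathfrak Lx)+\eta+\gamma wnI+\langle Z,z-x\rangle.$$

Substitute $z=X_N'$ and take expectations. The first four terms on the right have mean $-\widehat J_\Psi(x)$. By independence, $\mathbb E\langle Z,X_N-x\rangle=0$. Moreover, $|Z_i|\le\beta w$, so $\langle Z,X_N'-X_N\rangle\le\beta w^2nI$. Since $\mathbb EI\le1/N$, the solver's guarantee yields
$$W(p_N)-\langle p_N,x\rangle\le-\widehat J_\Psi(x)+\eta+\frac{Mn}N+\frac n{N^2}.$$

Finally, $-J_\Psi(x)\le V(p_N)-\langle p_N,x\rangle$. Together with (D.4), this gives
$$S_\Psi(x)-\widehat S_\Psi(x)=\widehat J_\Psi(x)-J_\Psi(x)\le\eta+\frac{3(M+1)n}N=n\mathcal E.\qquad∎$$

## Appendix E: Proof of Lemma 1

Direct integration gives
$$\chi(t)=\int_0^1\frac{\alpha ht}{(1-\alpha)t+\alpha h}\,d\alpha\in\Big[\frac t2,t\Big],\qquad\chi'(t)=\int_0^1\frac{\alpha^2h^2}{((1-\alpha)t+\alpha h)^2}\,d\alpha\ge\frac13.$$
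This proves the claims on $\chi$ and $T$, and shows that $T$ is Lipschitz.

Since $\partial_t^2d=(2s-t)/t^3$, the function $d(s,\cdot)$ is convex for $t\le2s$ and concave for $t\ge2s$. If $s\ge h/2$, it equals its convex minorant on $[l,h]$, as claimed.

Let $s<h/2$ and $T:=T(s)$. Since $s=\chi(T)$,
$$d(s,h)-d(s,T)-\frac{T-s}{T^2}(h-T)=s\,\frac{(h-T)^2}{hT^2}-\Big(\frac hT-1-\log\frac hT\Big)=0.$$
So the tangent at $T$ meets the graph again at $h$. It lies below the graph on $[l,2s]$ by convexity. It then lies below the graph on $[2s,h]$ by concavity. The stated function is therefore a convex minorant. It is the largest one, because it equals $d(s,\cdot)$ on $[l,T]$ and a chord on $[T,h]$.

The formula for $\partial_t\hat d$ is immediate. An optimal scalar variable $U$ in (2.1) equals $t$ if $t\le T(s)$, and is supported on $\{T(s),h\}$ otherwise. In both cases, $\mathbb E[1/U]=1/u-(t-u)/(uh)$. By (2.2), $-\mathbb E[1/U]$ is a subgradient of the convex function $s\mapsto-\log s-\hat d(s,t)$. It depends continuously on $s$, so it is the derivative. Both partial derivatives are Lipschitz, because $u$ is Lipschitz in $(s,t)$ and $u,s\ge l$. ∎

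## Appendix F: Proof of Theorem 4

Define $\xi$ as in (d), for any $\lambda>0$. The numbers $\omega_j:=-\mu^{-1}\sum_{i\le j}\xi_i$ satisfy $|\omega_j|\le1$. Equality holds exactly at the jumps of $y$, where $\omega_j$ is the sign of the jump. Summation by parts gives
$$\mu\,\mathrm{TV}(v)\ge\mu\sum_{j<n}\omega_j(v_{j+1}-v_j)=\langle\xi,v\rangle.\tag{F.1}$$
Equality holds exactly when $v$ is constant on each plateau of $y$ and no jump of $v$ opposes that of $y$. In particular, $\mu\,\mathrm{TV}(y)=n\lambda a/2$.

**(Proof of (a))** By Lemma 1,
$$\frac\sigma a=\frac{d(a,h)-d(a,T(a))}{h-T(a)}\le\frac{d(a,h)}{h-2a}.$$
This is the largest slope of $\hat d(a,\cdot)$, so it is at least $d(a,h)/(h-a)$. It remains to note that $d(a,h)=\log\kappa-1+1/\kappa$.

**(Proof of (b))** Take $z=0$ in (1.2). Since $\mathfrak L\mathbf 1=0$, (1.3) gives
$$S_\Psi^B(y)\le\frac1{2h^2}\sum_iy_i\Big(y_i-\frac{5a}3\Big)^2=\frac{na}{6\kappa^2}.$$
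This is the bound on $\rho(S^B)$. The upper bound on $\rho(\widehat S)$ follows from the choices $v=y$ and $v=2a\mathbf 1$, because $\hat d(a,2a)\le\sigma$.

For the lower bounds, let $\nu\ge0$ and $t\le2a$. The curvature bound $f_i''\ge y_i/(4a^2)$ on $(0,2a]$ gives
$$\begin{aligned}a\,d(a,t)&\ge\frac{(t-a)^2}{8a}\ge\nu(t-a)-2a\nu^2,\\2a\,d(2a,t)&\ge\frac{(2a-t)^2}{4a}\ge\nu(2a-t)-a\nu^2.\end{aligned}\tag{F.2}$$
Take $\nu:=\min\{\lambda,\sigma\}$. Then the affine bounds in (F.2) also hold for $\hat d$, on all of $[l,h]$. For the first, $\hat d(a,\cdot)=d(a,\cdot)$ up to $T(a)\le2a$, and beyond that point $a\hat d(a,\cdot)$ has slope $\sigma\ge\nu$. For the second, $\hat d(2a,\cdot)=d(2a,\cdot)$ up to $2a$, and beyond that point the affine bound is negative.

Add these bounds over all pixels to $\mu\,\mathrm{TV}(v)\ge(\nu/\lambda)\langle\xi,v\rangle$. The terms in $v$ cancel, and we get
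$$\widehat S_\Psi(y)\ge\frac n2\,a\nu(1-3\nu).$$
This proves the lower bound on $\rho(\widehat S)$.

For $S_\Psi^{\rm Br}(y)$, projecting each $v_i$ onto $[a,2a]$ increases neither $\mathrm{TV}(v)$ nor $D_f(y,v)$. The same computation then applies with $\nu=\lambda$.

**(Proof of (c))** Divide (4.1) at $x=y$ by $n\lambda a/2$ and use (b).

**(Proof of (d))** Let $v_i:=y_i/(1+\xi_i)$. Since $\lambda\le1/4$, we have $v\in[a,2a]^n$ and $\hat x\in[8a/9,2a]^n$. Both vectors have nonzero jumps with the same signs as those of $y$, so both give equality in (F.1). Moreover, $\nabla f(v)=-\xi$. Hence $v=x^{\rm TV}$ minimizes (1.1), and it is unique by strict convexity.

For every $x\in\Pi$,
$$\widehat J_\Psi(x)\ge K(x,v)+\mu\,\mathrm{TV}(x)-\mu\,\mathrm{TV}(v)\ge f(v)+\langle\nabla f(v)+\xi,x-v\rangle=f(v).$$
Equality holds exactly when the following three conditions hold:

1. $v$ attains $\widehat S_\Psi(x)$;
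2. $\widehat D_f(x,v)=D_f(x,v)$;
3. $x$ gives equality in (F.1).

Under condition 2, the differentiable functions $\widehat D_f(x,\cdot)\le D_f(x,\cdot)$ touch at the interior point $v$. Their common gradient there has entries $y_i(v_i-x_i)/v_i^2$. This gradient equals $-\xi$ exactly when $x=\hat x$.

We check the three conditions for $\hat x$. Condition 3 was noted above. Condition 1 follows from condition 2, the gradient formula and (F.1). By Lemma 1, it remains to show that $v_i\le T(\hat x_i)$.

If $y_i=2a$, then $v_i\le\hat x_i\le T(\hat x_i)$. If $y_i=a$, put $s:=\hat x_i\le a$. Both $v_i$ and $T(s)$ lie in $(0,2s]$, where $\partial_td(s,\cdot)$ is strictly increasing. The tangent at $T(s)$ is a minorant through $(h,d(s,h))$, so
$$\partial_td(s,T(s))\ge\frac{d(s,h)-d(s,T(a))}{h-T(a)}\ge\frac{d(a,h)-d(a,T(a))}{h-T(a)}=\frac\sigma a\ge\frac\lambda a=\partial_td(s,v_i).$$
The second inequality holds because the numerator decreases in $s$. Thus $v_i\le T(s)$, and $\hat x$ is a minimizer.

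Conversely, any minimizer $x$ satisfies all three conditions. By condition 3, it is constant on each plateau. Small shifts of one plateau of $v$ preserve equality in (F.1). Testing condition 1 with these shifts gives $y_i(v_i-x_i)/v_i^2=-\xi_i$ for every $i$. Hence $x=\hat x$.

**(Proof of (e))** Put $Y:=\sum_iy_i$, $e:=x^B-v$ and $\Delta:=D_f(x^B,v)$. The elementary inequality
$$d(s,t)\ge\frac{(s-t)^2}{2t\max\{s,t\}}$$
gives $D_f(y,v)\ge\lambda^2Y/3$. With (1.3) and $v_i\le2a$, it also gives $\|B\mathfrak Le\|^2\le4\Delta/\kappa$.

Let $z$ attain $S_\Psi^B(v)$. Comparison with the point $0$ in (1.2) gives
$$\|B(\mathfrak Lv-z)\|^2\le\|B\mathfrak L(v-\tfrac32a\mathbf 1)\|^2\le\frac Y{4\kappa^2}.$$
By (F.1) and $\nabla f(v)=-\xi$, the cost (1.1) at $x^B$ exceeds its minimum by at least $\Delta$. The optimality of $x^B$ therefore gives
$$\Delta\le S_\Psi^B(x^B)-S_\Psi^B(v)\le\|B(\mathfrak Lv-z)\|\,\|B\mathfrak Le\|+\tfrac12\|B\mathfrak Le\|^2\le\sqrt{\frac{Y\Delta}{\kappa^3}}+\frac\Delta2.$$
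Thus $\Delta\le4Y/\kappa^3$, which proves (e). ∎

## Appendix G: Proof of Proposition 2

Let $J_0:=f+\mu\,\mathrm{TV}$. The optimality condition at $x^{\rm TV}$ gives $D_f(x,x^{\rm TV})\le J_0(x)-J_0(x^{\rm TV})$. The optimality of $x$ and $S_\Psi\ge0$ bound the right side by $S_\Psi(x)$. Theorem 3 and the choice $v=2b\mathbf 1$ in (1.4) then give
$$D_f(x,x^{\rm TV})\le\sum_iy_i\hat d(x_i,2b)+n\mathcal E.\tag{G.1}$$

Fix $i$, and put $s:=x_i$ and $u:=x_i^{\rm TV}\le b$. If $s\ge2b$, the convexity of $r\mapsto r-\log r-1$, which vanishes at $1$, gives
$$\hat d(s,2b)\le d(s,2b)\le\frac{s/(2b)-1}{s/u-1}\,d(s,u)\le\tfrac12d(s,u).$$
If $s<2b$, the chord of $\hat d(s,\cdot)$ between $s$ and $h$ gives
$$\hat d(s,2b)\le\frac{2b}h\,d(s,h)\le\frac{2b}h\Big(d(s,u)+\log\frac hu\Big)\le\tfrac12d(s,u)+\frac{2b}h\log\frac hu.$$
Substituting these bounds into (G.1) and absorbing $\frac12D_f(x,x^{\rm TV})$ proves the claim. ∎
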